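# Faster and Smaller Approximate Packings of Spanning Trees and Matroid Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(1-\epsilon)$-approximate fractional packings of spanning trees in a connected graph with $n$ vertices, $m$ edges and arbitrary positive capacities. Chekuri and Quanrud gave a deterministic $O(m\log^3 n/\epsilon^2)$-time algorithm whose output has size $\tilde O(m/\epsilon^2)$. We give a deterministic algorithm that takes $O((m+n\log n)\log n/\epsilon^2)$ time. A second deterministic algorithm takes $O(m\log^2 n/\epsilon^2)$ time and reduces the output and the working space to $O(m)$ numbers, independently of $\epsilon$. With randomization, $O(m\log m+n\log^2 m/\epsilon^2)$ time suffices. The last two algorithms extend to all matroids. We also give a randomized algorithm that packs bases of any capacitated matroid on $m$ elements with $\tilde O(m/\epsilon)$ independence queries. The previous bound for rank $r$ was a deterministic $\tilde O(mr/\epsilon^2)$.

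## 1 Introduction

A fractional packing problem whose variables are the spanning trees of a graph is too large to write down, and even a list of the trees in a good solution can be far longer than the input. A fast algorithm must therefore both find the solution and describe it concisely. Chekuri and Quanrud [3] did both in near-linear time by combining multiplicative weights with two dynamic data structures. We replace this machinery by one elementary operation, improve both of their guarantees, and extend the guarantees to every matroid.

Throughout, $0<\epsilon\le 1/2$, arithmetic operations have unit cost, and $\log x$ means $\log_2\max\{x,2\}$. The notation $\tilde O$ hides factors polylogarithmic in $m/\epsilon$. Our randomized algorithms always return a feasible packing. Its value is as claimed with high probability, meaning at least $1-m^{-C}$ for any fixed $C$.

**Packing spanning trees.** Let $G=(V,E)$ be a connected loopless graph with $n\ge2$ vertices, $m$ edges and capacities $c:E\to\mathbb R_{>0}$. A *packing* gives non-negative weights to spanning trees so that the trees through each edge $e$ weigh at most $c_e$ in total. Its *value* is the total weight. The maximum value $\tau$ equals the strength of $G$ [12, 16].

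We describe packings as follows. A *schedule* of value $\lambda$ gives each edge $e$ disjoint subintervals of $(0,\lambda]$ of total length at most $c_e$, such that the edges present at any point form a spanning tree. Weighting each tree by the total length during which it appears gives a packing of value $\lambda$. A schedule is *circular* if each edge receives at most one arc once $0$ and $\lambda$ are identified.

The main theorem of [3] gives a packing of value $(1-\epsilon)\tau$ in deterministic $\tilde O(m/\epsilon^2)$ time and space. The sharpest form stated there is $O(m\log^3 n/\epsilon^2)$ time [3, footnote 2]. Our first theorem improves the time.

THEOREM 1.1. *A schedule of value at least $(1-\epsilon)\tau$ can be computed deterministically in $O((m+n\log n)\log n/\epsilon^2)$ time.*

The second improves the time and the space together.

THEOREM 1.2. *A circular schedule of value at least $(1-\epsilon)\tau$ can be computed deterministically in $O(m\log^2 n/\epsilon^2)$ time and $O(m)$ space. It uses at most $m$ distinct trees.*

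Thus the description is two numbers per edge, whatever the accuracy. Linear size is necessary, since $m$ parallel unit edges require $(1-\epsilon)m$ trees. Van den Heuvel and Thomassé [9] proved that circular arrangements of this kind exist. We know of no earlier near-linear algorithm that finds an approximate one.

With randomization, the term involving $m$ no longer depends on $\epsilon$.

THEOREM 1.3. *A randomized algorithm computes, with high probability, a schedule of value at least $(1-\epsilon)\tau$ in $O(m\log m+n\log^2m/\epsilon^2)$ time.*

Earlier bounds of this form are $\tilde O(m+n/\epsilon^4)$ [3] and $\tilde O(m+n/\epsilon^3)$ [14]. They use sampling in the manner of Karger [10], and they estimate $\tau$ without producing a packing in the original capacities.

**Packing bases.** The same definitions apply to the bases of a loopless matroid with $m$ elements and rank $r\ge1$. Let $Q\ge r$ bound the time to write down and answer an independence query. For general capacities, [3] obtains $\tilde O(mrQ/\epsilon^2)$ time. We remove the factor $r$.

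THEOREM 1.4. *In a capacitated matroid, a circular schedule of value at least $(1-\epsilon)\tau$ can be computed deterministically in $O(mQ\log^2 r/\epsilon^2)$ time. A randomized algorithm computes a schedule of that value, with high probability, in $\tilde O((m+r/\epsilon^2)Q)$ time.*

Chekuri and Quanrud asked whether some of their problems admit a $1/\epsilon$ dependence together with a near-linear dependence on the input size. The answer is yes for base packing in the oracle model, if randomization is allowed.

THEOREM 1.5. *In a capacitated matroid, a randomized algorithm computes, with high probability, a packing of value at least $(1-\epsilon)\tau$ using $\tilde O(m/\epsilon)$ independence queries and $\tilde O(mQ/\epsilon)$ time.*

Theorem 1.5 does not give $\tilde O(m/\epsilon)$ time on graphs, because we do not know how to answer its queries in polylogarithmic time. Our deterministic bounds keep the factor $1/\epsilon^2$.

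**Overview of techniques.** Each element has a height. To *raise* an element, we find the greatest height at which it is spanned and place an interval of its capacity directly above that height. One pass of raises is a greedy decomposition into nested independent sets, as in Nagamochi and Ibaraki [11]. The uncapacitated algorithm in [3, Appendix B] repeats such passes with unit steps. We show that repeated passes converge for arbitrary capacities, in any order and with no step size. Exponential weights, as in [13], appear only in the analysis.

Three orders give Theorems 1.1–1.4. A variant of the maximum adjacency order [11] avoids dynamic trees. A fixed order allows all passes to be folded into one, by taking a maximum along the orbit. That device comes from the theory of monotone homogeneous maps [8]. A random order allows a light element to be raised just once.

Theorem 1.5 builds on matroid push-relabel, due to Frank and Miklós [5] and Quanrud [14]. Quanrud's version takes $\tilde O(m+kr/\epsilon)$ queries to pack $k$ bases in integer capacities. We remove the dependence on $k$ by scaling the capacities and relaxing the label conditions so that they hold on average over the bases. The conditions are tested at geometrically spaced labels, a device similar to one in weighted push-relabel [1].

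**Other related work.** Gabow and Manu [7] give an exact polynomial-time packing algorithm. Chandrasekaran and Sagar [2] reduce the exact computation of $\tau$ and of optimal edge loads to maximum flow, which now has a randomized near-linear algorithm [17]. Their method does not decompose the loads into trees. Fleischmann, Saranurak, Wang and Zhou [4] pack trees exactly in unit-capacity graphs in randomized almost-linear time. Where these flow-based methods apply, they are preferable for small $\epsilon$. They do not address general matroids.

## 2 The raising framework

We work in a matroid on ground set $E$. Summing the capacity constraints of an optimal packing shows that, for every $w\ge0$,
$$\langle c,w\rangle\ \ge\ \tau\cdot\min_{B\text{ a base}}w(B).\tag{2.1}$$

For heights $h\in\mathbb R^E$, let $E_s=\{e:h_e\ge s\}$. The *bottleneck* of $e$ is
$$b_e(h)=\max\{s:e\in\operatorname{span}(E_s)\}\ \ge\ h_e .$$
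It is non-decreasing in $h$, and adding a constant to all heights adds that constant to it. The *floor* of $h$ is $\min_e b_e(h)$, the largest $s$ for which $E_s$ spans $E$.

A base $B$ is a *top base* if $B\cap E_s$ spans $E_s$ for all $s$. Equivalently, $B$ has maximum total height. For $e\notin B$, let $g$ be a lowest element other than $e$ on the circuit of $B+e$. For $e\in B$, let $g=e$. In both cases $b_e(h)=h_g$.

LEMMA 2.1. *Suppose $h_e$ is increased to $h'$. If $h'>b_e(h)$, then $B-g+e$ is a top base for the new heights. Otherwise $B$ remains a top base.*

*Proof.* Let $b=b_e(h)$. For $s\le b$, the set $B\cap E_s$ already spans $e$, which proves the second claim. Now let $h'>b$. For $s\le b$, exchanging $g$ for $e$ preserves the span of $B\cap E_s$. For $b<s\le h'$, the element $g$ was not in $E_s$, and $e$ joins both $E_s$ and the base. For $s>h'$, nothing changes. ∎

In a graph, dynamic trees [15] find $g$ and perform the exchange in $O(\log n)$ amortized time. In a matroid, we list $B$ by decreasing height. Then $g$ is the last element of the shortest prefix that spans $e$, and binary search finds it in $O(Q\log r)$ time.

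The basic operation, for an amount $z>0$, is the following.

```
raise(e, z)
  b ← b_e(h)
  record the interval (b, b+z] for e
  h_e ← b + z
```

LEMMA 2.2. *Start from $h=0$ and perform any sequence of raises. For each $s>0$, the recorded intervals containing $s$ belong to distinct elements, and these form a basis of $E_s$.*

*Proof.* Initially $E_s$ is empty. A raise of $e$ leaves $\operatorname{span}(E_s)$ unchanged unless $b<s\le b+z$. In that case $e$ was outside the span, and it is added to both $E_s$ and the recorded set. ∎

Suppose each $e$ is raised by at most $Nc_e$ in total. Cutting the intervals off at the floor and scaling by $1/N$ then gives a schedule of value $\text{floor}/N$.

To bound the floor, put $\eta=\epsilon/\tau$ and
$$\Phi=\sum_{e\in B}\exp(-\eta h_e),$$
where $B$ is a top base. This is the minimum weight of a base under $w_e=\exp(-\eta h_e)$. It is also the minimum under $w_e=\exp(-\eta b_e(h))$, since $\{e:b_e\ge s\}=\operatorname{span}(E_s)$. Initially $\Phi=r$, and always $\exp(-\eta\cdot\text{floor})\le\Phi$. By Lemma 2.1, a raise decreases $\Phi$ by exactly
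$$\exp(-\eta b)-\exp(-\eta(b+z)).\tag{2.3}$$

A *pass* calls `raise`$(e,c_e)$ once for every element, in any order.

LEMMA 2.3. *After $N=\lceil 2(1+\ln r)/\epsilon^2\rceil$ passes from $h=0$, every height is at least $(1-\epsilon)N\tau$.*

*Proof.* Let $h^i$ and $\Phi_i$ be the values after pass $i$. By (2.3), raising $e$ in that pass decreases $\Phi$ by
$$\exp(-\eta h^i_e)\,(\exp(\eta c_e)-1)\ \ge\ \eta c_e\exp(-\eta h^i_e).$$
Summing over $e$ and applying (2.1) gives $\Phi_{i-1}-\Phi_i\ge\eta\tau\Phi_i=\epsilon\Phi_i$. Hence $\Phi_i\le r(1+\epsilon)^{-i}$.

Since $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$, the floor after $N-1$ passes is at least
$$\tau\Big((N-1)\big(1-\tfrac\epsilon2\big)-\tfrac{\ln r}{\epsilon}\Big)\ \ge\ \tau\Big(N-\tfrac{\epsilon N}2-\tfrac{1+\ln r}{\epsilon}\Big)\ \ge\ (1-\epsilon)N\tau .$$
The last pass raises every element above this floor. ∎

## 3 Packing spanning trees

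By Lemmas 2.2 and 2.3, Theorem 1.1 follows if a pass can be performed in $O(m+n\log n)$ time.

For vertices $u,v$, let $b(u,v)$ be the maximum over $u$–$v$ paths of the least height on the path, with $b(u,u)=\infty$. This is the bottleneck of any edge $uv$, and $b(u,w)\ge\min\{b(u,v),b(v,w)\}$. Between passes we store an ordering $u_1,\dots,u_n$ and *gaps* $\gamma_2,\dots,\gamma_n$ such that
$$b(u_i,u_j)=\min\{\gamma_{i+1},\dots,\gamma_j\}\qquad(i<j).\tag{3.1}$$
The floor is the least gap. Initially any ordering works, with all gaps $0$.

**The order of a pass.** We scan the vertices one at a time. For an unscanned vertex $u$, let $a(u)$ be the current maximum of $b(v,u)$ over scanned vertices $v$, or $0$ if nothing has been scanned. We repeatedly choose an unscanned vertex $v$ with largest $a(v)$, mark it scanned, and raise all its edges to unscanned vertices. Let $v_i$ be the $i$th vertex chosen, and let $a_i$ be its value when chosen.

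LEMMA 3.1. *While $v_i$ is the most recently scanned vertex, $b(v_i,u)=a(u)$ for every unscanned $u$. After the pass, the ordering $v_1,\dots,v_n$ with gaps $a_2,\dots,a_n$ satisfies (3.1).*

*Proof.* The first claim is immediate for $i=1$. When $v_i$ is chosen, induction gives
$$b(v_i,u)\ge\min\{b(v_i,v_{i-1}),b(v_{i-1},u)\}=\min\{a_i,a(u)\}=a(u).$$
So $v_i$ attains the maximum that defines $a(u)$. Raising an edge $v_iu$ preserves this property. Indeed, a best path from the scanned set may be taken to meet that set only at its start, so if it uses the raised edge, it starts at $v_i$.

That raise merges components of $E_s$ only for $s>a(u)$, where the component of $u$ contains no scanned vertex. Thus bottlenecks between scanned vertices never change. For $k<j$, at the moment $v_j$ is chosen we have $b(v_k,v_j)\le a_j=b(v_{j-1},v_j)$. Two applications of the path inequality give $b(v_k,v_j)=\min\{b(v_k,v_{j-1}),a_j\}$. Now (3.1) follows by induction on $j$. ∎

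**A data structure for the values.** Let $b^{\rm old}$ denote the bottlenecks at the start of the pass. Give scanned vertices key $\infty$. Give each other vertex the greatest new height of an edge raised at it during this pass, or $0$ if there is none. Then
$$a(u)=\max_{x\in V}\ \min\{\operatorname{key}(x),\,b^{\rm old}(x,u)\}.\tag{3.2}$$
The right side is at most $a(u)$ because heights never decrease. Conversely, a best path that meets the scanned set only at its start contains no raised edge except possibly its first. We use (3.2) to define $a(u)=\infty$ for scanned vertices.

We partition the old ordering into contiguous *blocks*, each with a value, and maintain three invariants:

1. $a(u)$ is the value of the block containing $u$.
2. Every gap inside a block is at least that block's value.
3. The gap between adjacent blocks is at most both of their values.

Initially there is one block, of value $0$. The following operation sets $\operatorname{key}(u)=H$, where $H\ge a(u)$.

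```
lift(u, H)
  while the block of u contains a gap smaller than H
    split that block at a least gap γ
    give value γ to the side not containing u
  give value H to the block of u
```

By (3.2), each $a(x)$ should become $\max\{a(x),\min\{H,b^{\rm old}(u,x)\}\}$. There are three cases.

* If $x$ is outside the original block of $u$, invariant 3 shows that this is still $a(x)$.
* If $x$ is split off at gap $\gamma$, then $b^{\rm old}(u,x)=\gamma$, and $a(x)\le\gamma<H$ by invariant 2.
* If $x$ stays with $u$, then $b^{\rm old}(u,x)\ge H$.

So invariant 1 is preserved. Invariants 2 and 3 are preserved because each split is at a least gap and values never decrease.

**Putting it together.** One pass is now the following.

```
scan-pass
  for i = 1, …, n
    v_i ← an unscanned vertex in a block of largest value
    a_i ← that value
    lift(v_i, ∞)
    for each edge e = v_i u with u unscanned
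      b ← the value of the block of u
      record (b, b + c_e] for e
      lift(u, b + c_e)
  return the ordering v_1, …, v_n and the gaps a_2, …, a_n
```

*Proof of Theorem 1.1.* By Lemma 3.1, `scan-pass` performs a pass and restores (3.1).

Build the Cartesian tree of the old gaps in $O(n)$ time, and always split a block at the root of its subtree. This locates a least gap in constant time. There are $n-1$ splits. Each vertex points to its block, and a split updates the pointers of the smaller side, for $O(n\log n)$ time in total.

Keep the unscanned blocks in a Fibonacci heap [6]. Each split causes one insertion, each lift one key increase, and each scan one deletion. A pass therefore takes $O(m+n\log n)$ time, and Lemma 2.3 calls for $O(\log n/\epsilon^2)$ passes. ∎

## 4 One arc per element

Number the elements $1,\dots,m$ and use this order in every pass. We first show that any vector $g\in\mathbb R^E$ and any $\lambda>0$ determine a circular arrangement of bases.

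Let $g^{[e]}$ have coordinate $g_f$ for $f<e$ and $g_f-\lambda$ for $f\ge e$. Define
$$J_e=\big(\,b_e(g^{[e]}),\ g_e\,\big].$$
This interval may be empty. Its length is at most $\lambda$, since $b_e(g^{[e]})\ge g_e-\lambda$.

LEMMA 4.1. *For every real $s$, the elements $e$ for which $J_e$ meets $s+\lambda\mathbb Z$ form a base.*

*Proof.* Let $A_t=\{f:g_f\ge t\}$. By definition, $t\in J_e$ exactly when
$$e\in A_t\quad\text{and}\quad e\notin\operatorname{span}\big(A_{t+\lambda}\cup\{f\in A_t:f<e\}\big).$$
These elements are the greedy basis of $A_t$ after contracting $A_{t+\lambda}$. As $t$ decreases through $s+\lambda\mathbb Z$, the sets $A_t$ form a chain from $\emptyset$ to $E$. The union of bases of the successive minors of such a chain is a base. ∎

It remains to choose $g$ so that the intervals respect the capacities. Run the $N$ passes of Lemma 2.3, and put
$$\lambda=\frac1N\min_e h^N_e\ \ge\ (1-\epsilon)\tau,\qquad g_e=\max_{1\le i\le N}\,(h^i_e-i\lambda).$$

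LEMMA 4.2. *Every $J_e$ has length at most $c_e$.*

*Proof.* We have $h^N-N\lambda\ge0=h^0$. Hence $h^i-i\lambda\le g$ holds for all $0\le i\le N$, including $i=0$.

Consider the heights just before $e$ is raised in pass $i\ge1$. They equal $h^i_f$ for $f<e$ and $h^{i-1}_f$ for $f\ge e$. After subtracting $i\lambda$, they are therefore at most $g^{[e]}$. Monotonicity of bottlenecks gives
$$h^i_e-i\lambda\le b_e(g^{[e]})+c_e .$$
Taking the maximum over $i$ proves the lemma. ∎

*Proof of Theorem 1.2 and the first part of Theorem 1.4.* By Lemmas 4.1 and 4.2, the intervals $J_e$ taken modulo $\lambda$ form a circular schedule of value $\lambda$. The base changes only where some arc ends, so there are at most $m$ distinct bases.

Run the passes once to obtain $\lambda$ and again to obtain $g$, recording no intervals. Then start from a sufficiently low constant vector and increase its coordinates to $g-\lambda$. Finally, increase them to $g$ in the order $1,\dots,m$, reading off $b_e(g^{[e]})$ before each increase.

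In total there are $O(mN)$ applications of Lemma 2.1. We store only a top base and a constant number of vectors. The costs per application given in Section 2 yield the stated bounds. ∎

## 5 Raising in random order

We prove Theorem 1.3 and the second part of Theorem 1.4. First compute $\lambda_0\in[\tau/2,\tau]$ by Theorem 1.1 or Section 4, with accuracy $1/2$. Cap all capacities at $2\lambda_0$, which does not change $\tau$.

For failure probability $\delta$, let $N=\lceil2\ln(r/\delta)/\epsilon^2\rceil$. Divide the amount $Nc_e$ into $\lceil Nc_e/\lambda_0\rceil$ equal *chunks*. Starting from $h=0$, perform one raise per chunk, in uniformly random order.

LEMMA 5.1. *With probability at least $1-\delta$, the final floor is at least $(1-\epsilon)N\tau$.*

*Proof.* Give each chunk an independent uniform time in $[0,1]$. Let $h(s)$ and $\Phi(s)$ describe the process at time $s$. For a chunk $\kappa$ of size $z_\kappa$ belonging to $e(\kappa)$, let $h^{-\kappa}(s)$ be the process with $\kappa$ omitted.

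A raise is a monotone map that never lowers a height, so $h^{-\kappa}(s)\le h(s)$. Moreover, $h^{-\kappa}$ is independent of the time of $\kappa$ and agrees with $h$ before that time. By (2.3), the function $\varphi(s)=\mathbb E\,\Phi(s)$ is absolutely continuous, and almost everywhere
$$-\varphi'(s)=\sum_\kappa(1-\exp(-\eta z_\kappa))\ \mathbb E\exp\big(-\eta\, b_{e(\kappa)}(h^{-\kappa}(s))\big).$$
Since $\eta z_\kappa\le\epsilon$, the first factor is at least $(1-\epsilon/2)\eta z_\kappa$. Replacing $h^{-\kappa}$ by $h$ and using (2.1), we obtain
$$-\varphi'(s)\ \ge\ (1-\tfrac\epsilon2)\,\eta N\ \mathbb E\sum_ec_e\exp(-\eta b_e(h(s)))\ \ge\ (1-\tfrac\epsilon2)\,\epsilon N\varphi(s).$$
Thus $\varphi(1)\le r\exp(-(1-\epsilon/2)\epsilon N)$. By Markov's inequality, with probability at least $1-\delta$ the floor is at least
$$\tau\big((1-\epsilon/2)N-\ln(r/\delta)/\epsilon\big)\ge(1-\epsilon)N\tau .\qquad∎$$

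Most chunks of heavy elements can be skipped. Put $\Gamma=2N\lambda_0\ge N\tau$. When a chunk of $e$ is drawn and $b_e\ge\Gamma$, discard it together with all remaining chunks of $e$. Skipping these raises does not affect the evolution of the sets $\operatorname{span}(E_s)$ for $s\le\Gamma$. Lemma 5.1 therefore still applies.

We count the draws. An element with several chunks has chunks larger than $\lambda_0/2$. If such a raise ends at or below $\Gamma$, it increases $\sum_{e\in B}\min\{h_e,\Gamma\}$ by more than $\lambda_0/2$. This sum is at most $r\Gamma$, so there are at most $4Nr$ such raises. Each element accounts for at most two other draws: one ending above $\Gamma$ and one discarded, or else its only chunk.

Hence there are at most $2m+4Nr$ draws. A balanced tree on the remaining chunk counts produces each draw in $O(\log m)$ time. Taking $\delta=m^{-C}$ and applying Lemma 2.2 proves both results. ∎

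## 6 Packing bases with $\tilde O(m/\epsilon)$ queries

We give a procedure for a target value $\lambda$. It either reports failure or returns a packing of value at least $(1-2\epsilon)\lambda$. If $\lambda\le\tau$, it succeeds with high probability.

Fix the following parameters.

* $D=2^q$ is the least power of two with $8(q+1)\le\epsilon D$.
* $K^*$ is the least power of two that is at least $m/\epsilon$.
* $H=D\lceil\ln(4K^*r)\rceil$, so that $H=\tilde O(1/\epsilon)$.
* $\sigma$ is a sufficiently large integer multiple of $\lceil\log(m/\epsilon)\rceil$.

**Scaling.** There is one phase for each $K=1,2,4,\dots,K^*$. The phase holds bases $T_1,\dots,T_K$ and uses the capacities
$$u_e=\lceil(1+\epsilon)Kc_e/\lambda\rceil .$$
Let $y_e$ be the number of these bases that contain $e$. Call $e$ *deficient* if $y_e<u_e$ and *overloaded* if $y_e>u_e$. The *overload* is $\sum_e\max\{y_e-u_e,0\}$.

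Any base suffices for $K=1$. Each later phase starts by replacing every base with two adjacent copies. Since $\lceil2z\rceil\ge2\lceil z\rceil-1$, the overload is then at most $m$. We run the repair procedure below, and report failure if any overload remains.

**Repairing the overload.** Each phase starts with labels $\ell(e)=0$. Write $X_i=\{e:\ell(e)\ge i\}$ and
$$\beta_t(e)=\max\{i\le H:e\in\operatorname{span}(T_t\cap X_i)\}.$$
If $e\in T_t$, then $\beta_t(e)=\ell(e)$. Otherwise $\beta_t(e)$ is the least label on the circuit of $T_t+e$, excluding $e$.

While some deficient element has label below $H$, we start a walk from it.

```
walk(e)
  while ℓ(e) < H
    j ← ℓ(e) + 1
    for each power of two d ≤ D dividing j, in increasing order
      look for a witness, an index t with β_t(e) < j − d:
        if d < D, try σd independent uniform indices
        if d = D, search exactly (Lemma 6.3)
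      stop this for-loop if a witness is found
    if no witness was found
      ℓ(e) ← j
    else
      g ← an element of least label on the circuit of T_t + e
      T_t ← T_t + e − g
      if g was overloaded before this exchange, return
      e ← g
```

An exchange found at scale $d$ has $\ell(g)\le\ell(e)-d$. The current element of a walk is always deficient. Consequently the overload never increases, and overloaded elements have label $0$. When all walks have ended, every deficient element has label $H$.

The sets $\operatorname{span}(T_t\cap X_i)$ never shrink during a phase. This is clear for a relabeling. An exchange preserves the span when $i\le\ell(g)$, and removes nothing from $T_t\cap X_i$ when $i>\ell(g)$. Thus every $\beta_t(e)$ is non-decreasing.

LEMMA 6.1. *A phase makes at most $3mH$ exchanges and draws $O(q\sigma mH)$ samples.*

*Proof.* Each walk ends by reducing the overload or by bringing an element to label $H$. So there are at most $2m$ walks.

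Follow the label of the current element. It starts each walk below $H$, never becomes negative, and rises only through relabelings, of which there are at most $mH$. The total of all its drops is therefore at most $3mH$.

An iteration ending in an exchange at scale $d$ draws at most $2\sigma d$ samples and drops the label by at least $d$. These iterations draw at most $6\sigma mH$ samples in all. Among the relabelings of one element, scale $d<D$ is tested at most $H/d$ times, at a cost of $\sigma d$ samples each. Summing over the $q$ scales and the $m$ elements completes the proof. ∎

A sampled test is *misleading* if it finds no witness although more than a $1/d$ fraction of the indices are witnesses. Given any history, this has probability at most $\exp(-\sigma)$. There are polynomially many tests in $m/\epsilon$, so with high probability none is misleading.

LEMMA 6.2. *If $\lambda\le\tau$ and no test is misleading, the phase ends with no overload.*

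*Proof.* Consider the final labels, and let $\Delta_t(f)=\max\{\ell(f)-\beta_t(f),0\}$. Fix a power of two $d\le D$ and put $j=d\lfloor\ell(f)/d\rfloor$.

If $j=0$, then $\Delta_t(f)<d$ for all $t$. Otherwise $f$ passed the test at scale $d$ when it received label $j$. Every index that was not a witness then still satisfies $\beta_t(f)\ge j-d>\ell(f)-2d$. Hence $\Delta_t(f)\ge2d$ for at most a $1/d$ fraction of the indices, and $\Delta_t(f)<2D$ for all of them. Summing these tail bounds over the ranges $[2d,4d)$ gives
$$\frac1K\sum_t\Delta_t(f)\le2q+1.\tag{6.1}$$

Put $\rho=\exp(-H/D)\le1/(4Kr)$, $W(i)=\exp(-i/D)-\rho$ and $w_e=W(\ell(e))\ge0$. Let $B$ be a base of minimum $w$-weight.

For every $i$, the elements $f\in B$ with $\beta_t(f)\ge i$ are independent and spanned by $T_t\cap X_i$. There are therefore at most $|T_t\cap X_i|$ of them. Since $W$ is decreasing and $|T_t|=|B|$,
$$w(T_t)\ \le\ \sum_{f\in B}W(\beta_t(f))\ \le\ \sum_{f\in B}\Big(w_f+\frac{4\Delta_t(f)}{D}\,(w_f+\rho)\Big).$$
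The second inequality uses $\exp(x)\le1+4x$ on $[0,2]$. Summing over $t$ and applying (6.1) and the choice of $D$, we get
$$\langle w,y\rangle\le(1+\epsilon)Kw(B)+Kr\rho\le(1+\epsilon)Kw(B)+\tfrac14 .$$

On the other hand, (2.1) and $\lambda\le\tau$ give $\langle w,u\rangle\ge(1+\epsilon)Kw(B)$. Thus $\langle w,y-u\rangle\le1/4$. Deficient elements have weight $0$, and overloaded elements have weight $W(0)\ge3/4$. The overload is an integer that is at most $1/3$, so it is zero. ∎

**The exact searches.** Exact searches occur only at the $H/D=O(\log(m/\epsilon))$ thresholds $i=j-D$. We keep a separate structure for each threshold.

LEMMA 6.3. *All exact searches in a phase can be performed with $\tilde O(mH)$ queries.*

*Proof.* Fix a threshold $i$ and build a complete binary tree over the indices $1,\dots,K$. For a node $\nu$, let $C_\nu$ consist of the elements that have belonged to every base below $\nu$ throughout the phase. Keep also a set $A_\nu$, initially empty.

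We maintain the following invariant. The set $I_\nu=(C_\nu\cap X_i)\cup A_\nu$ is a disjoint union, is independent, and lies in $\operatorname{span}(T_t\cap X_i)$ for every $t$ below $\nu$.

Exchanges preserve the invariant, because $C_\nu$ only shrinks and the spans never do. Relabelings preserve it too. An element of $C_\nu$ that is about to enter $X_i$ lies in $T_t\setminus X_i$, so it is outside $\operatorname{span}(T_t\cap X_i)$ and hence outside $\operatorname{span}(I_\nu)$.

To search for a witness for $e$ below $\nu$, proceed as follows.

1. If $I_\nu$ spans $e$, report that there is none.
2. Otherwise, at a leaf test the base directly, and at an internal node search the two children in turn. Stop as soon as a witness is found.
3. If step 2 finds no witness, add $e$ to $A_\nu$.

Step 3 preserves the invariant. The nodes that return a witness lie on one root-to-leaf path. Every other node that passes step 1 makes an addition. A search therefore costs $O(\log K)$ queries plus $O(1)$ per addition. By Lemma 6.1 there are at most $4mH$ searches.

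It remains to count additions. The invariant gives $|A_\nu|+|C_\nu\cap X_i|\le|T_t\cap X_i|$, and hence $|A_\nu|\le r-|C_\nu|$.

Let $S=\sum_{t<K}|T_t\setminus T_{t+1}|$ at the start of the phase. Duplicating the bases leaves this sum unchanged, and an exchange increases it by at most $2$. Thus $S=O(mH\log K^*)$.

Now $r-|C_\nu|$ is at most the part of $S$ arising from consecutive indices below $\nu$, plus the number of exchanges made below $\nu$. Summing over the nodes bounds the additions by $(S+3mH)(1+\log K)$. Summing over the thresholds proves the lemma. ∎

*Proof of Theorem 1.5.* Suppose the last phase ends with no overload. For each element in turn, discard one remaining base containing it, if there is one. Every load is now below $(1+\epsilon)K^*c_e/\lambda$, and at least $K^*-m\ge(1-\epsilon)K^*$ bases remain. Giving each of them weight $\lambda/((1+\epsilon)K^*)$ yields a packing of value at least $(1-2\epsilon)\lambda$.

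A sample costs one query, and choosing $g$ costs $O(\log r)$ queries. By Lemmas 6.1 and 6.3, the procedure uses $\tilde O(m/\epsilon)$ queries. It stores $\tilde O(K^*)$ sets of size at most $r$. Initializing them takes $\tilde O(K^*r)$ time, and each query, exchange or relabeling needs $\tilde O(r)$ further time. Since $Q\ge r$, the total time is $\tilde O(mQ/\epsilon)$.

Finally, use Section 4 to obtain a packing of value $\lambda_0\in[\tau/2,\tau]$. Bisect $[\lambda_0,2\lambda_0]$ for $\lceil\log(1/\epsilon)\rceil$ steps, moving the lower endpoint after a success and the upper endpoint after a failure. By Lemma 6.2, with high probability the upper endpoint remains at least $\tau$. The lower endpoint then ends at least $(1-\epsilon)\tau$, and the packing held for it has value at least $(1-3\epsilon)\tau$. Running the algorithm with $\epsilon/3$ completes the proof. ∎
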